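\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Lyapunov Spectrum of a Continuous\\
Product of Random Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the time-ordered exponential of an $N\times N$ complex Hermitian
Gaussian white noise with a block band profile. The blocks have size $W$, sit
on a discrete torus, and are coupled by a fixed, diagonally dominant kernel of
finite range. If $W$ exceeds $\sqrt N$ by a suitable power of $\log N$, then
every Lyapunov exponent is within $W^{-2}(\log N)^{O(1)}$ of its value for
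isotropic noise, an error much smaller than the level spacing $2/N$. In the same
range, and for a specified plane-wave initial frame, the finite-time exponents
follow the isotropic Gaussian law up to an explicit error. For every $W$, as
soon as there is more than one block, some exponent is displaced by at least
$cW^{-2}$. The error term and the threshold $W\sim\sqrt N$ are therefore sharp
up to logarithms.
\end{abstract}

\section{Introduction}

This work concerns the Lyapunov spectrum of a linear system driven by a matrix
white noise which couples each component only to a small fraction of the others.

For isotropic noise the problem is exactly solvable. The exponents were found by
Le Jan~\cite{lejan} and Newman~\cite{newman}, and Gamba and Kolokolov~\cite{gk}
obtained the statistics of the whole spectrum at any finite time $T$; see
also~\cite{gamba,forrester}. For complex Hermitian noise whose entries have
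variance $1/N$ per unit time, the finite-time exponents are independent Gaussian
variables with variance $1/(NT)$ and means\footnote{In~\cite{gk} the trace is
removed, and Hermitian matrices serve as an analytic continuation of real ones,
volumes being computed by the real formula. We use Hermitian volumes, which
doubles the means at equal noise strength $2D=1/N$.}
\begin{equation}\label{bar}
\bar\lambda_k=\frac{N-2k+1}{N},\qquad k=1,\dots,N .
\end{equation}

Later work treats isotropic noise with a finite correlation time~\cite{isz},
and long products of Ginibre or unitarily invariant matrices~\cite{hp,abk,ahn}.
Universality of the local statistics beyond invariant ensembles is conjectured
in~\cite{abk,ahn}. For factors with independent, identically distributed entries
there are asymptotics of the extreme exponents~\cite{nguyen}. For disordered
wires, equally spaced spectra have been derived under a random phase
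hypothesis~\cite{lss}. Recently Drogin~\cite{drogin} proved gap bounds of the
correct order for transfer matrices with a GOE potential. Grabsch~\cite{grabsch}
computed all the exponents of a wire with an isotropic white noise potential, and
left anisotropic channels as an open problem. The models solved in these works
are of mean-field type. We know of no earlier result that locates all the
exponents to within their spacing when the noise is banded.

Here we do this for the Gaussian block band profile of Wegner's orbital
model~\cite{wegner}. There are at least two blocks of size $W$ on a torus of any
fixed dimension, coupled by a fixed, diagonally dominant kernel of finite range.
For large $N$ and $W\ge\sqrt N(\log N)^{A+1}$, with $A$ a constant, we prove
\[
\frac{c}{W^2}\le\max_{1\le k\le N}|\lambda_k-\bar\lambda_k|
\le\frac{(\log N)^A}{W^2}.
\]
The lower bound holds for all $W$. Thus the spectrum~(\ref{bar}) survives on the
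scale of its spacing down to $W\approx\sqrt N$, and no further. In the same
range, starting from a suitable frame of plane waves, we also recover the
finite-time Gaussian law. The full statement is the Theorem of
Section~\ref{sec:spec}.

The scale $\sqrt N$ is familiar from a different question, the delocalization of
the eigenvectors of a single one-dimensional band matrix~\cite{fm,yy}. Following
traces of products of block projections by It\^o calculus, as we do, is in the
spirit of the loop equations of Yau and Yin~\cite{yy}. An approximate nonlinear
equation for the squared entries of a projection, related to our exact
equation~(\ref{eqG}), was proposed for non-unitary fermion dynamics by Chen, Li,
Fisher and Lucas~\cite{clfl}.

\section{Time-ordered exponentials of a band noise}\label{sec:model}

Fix $d\ge1$ and an even, finitely supported probability $\sigma$ on
$\mathbb Z^d$, with $\sigma(0)>1/2$ and $\sigma>0$ on the unit vectors. Constants
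$c,C>0$ depend only on $d$ and $\sigma$. Let
\[
\Lambda=(\mathbb Z/L\mathbb Z)^d,\qquad L\ge2,\qquad n=L^d,\qquad N=nW .
\]
Let $S$ be convolution by $\sigma$ on $\mathbb C^\Lambda$, and $\Delta=1-S$. Both
are diagonal in the basis $\chi_q(x)=n^{-1/2}e^{iq\cdot x}$, with momenta
$q\in(-\pi,\pi]^d$, and
\begin{equation}\label{symbol}
c\le S_q\le1,\qquad \Delta_q\ge c|q|^2,\qquad
\frac1n\sum_{q\ne0}\frac1{|q|}\le C\log N .
\end{equation}

Write $\mathbb C^N=\mathbb C^\Lambda\otimes\mathbb C^W$ and let $E_x$ be the
projection on the block at $x$. To $f\in\mathbb C^\Lambda$ we associate the
matrix $\hat f=\sum_xf_xE_x$. To an $N\times N$ matrix $G$ we associate the
vector $\langle G\rangle_x=W^{-1}\Tr E_xG$. The product $a\cdot b=\sum a_xb_x$ is
bilinear, and $H(a)=\bar a\cdot Ha$ for an $n\times n$ matrix $H$. We write
$\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the
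Hilbert--Schmidt norm, and $\|f\|_\infty=\max_x|f_x|$.

The noise is the Hermitian Brownian motion $X$ with
\[
dX_{ab}\,dX_{a'b'}=s_{ab}\,\delta_{ab'}\delta_{ba'}\,dt,\qquad
s_{ab}=S_{xx'}/W ,
\]
where $x,x'$ are the blocks containing $a,b$. Its time-ordered exponential $P_t$
solves the Stratonovich equation $dP=dX\circ P$, $P_0=1$. For a scalar martingale
differential put $[dM]=dM\,d\bar M/dt$. The It\^o rules are
\begin{gather}
dX\,G\,dX=\cS(G)\,dt,\qquad \cS(G)=\widehat{S\langle G\rangle},\notag\\
dX\,\Tr(G\,dX)=\frac1W\sum_{x,x'}S_{xx'}E_xGE_{x'}\,dt,\label{ito1}\\
[\Tr(G\,dX)]=\frac1W\sum_{x,x'}S_{xx'}\|E_xGE_{x'}\|_2^2 .\label{ito2}
\end{gather}

Choose an orthonormal frame $u_1(0),\dots,u_N(0)$ and apply the Gram--Schmidt
procedure to its image under $P_t$. This gives a frame $u_k(t)$ and a triangular
factor with diagonal entries $e^{\tau_k(t)}$. These are the Iwasawa variables used
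in~\cite{gamba}. Put
\[
p_k=u_ku_k^*,\qquad \Pi_k=p_1+\dots+p_k,\qquad J_k=2\Pi_k-1,\qquad I_k=J_k-p_k .
\]
We drop the index $k$ when it is fixed. Note that $J^2=1$ and $Iu=0$. Splitting
$dX$ in the moving frame into an anti-Hermitian and a triangular part gives, in
the Stratonovich sense, $du=-I\,dX\,u$, $d\tau=u^*dX\,u$ and $dJ=dX-J\,dX\,J$.
In It\^o form, which is used from now on,
\begin{align}
dJ&=dX-J\,dX\,J+\big(J\cS(J)J-J\big)dt,\label{eqJ}\\
du&=-I\,dX\,u+\big(-\tfrac12+I\cS(I)+\tfrac12p\,\cS(p)\big)u\,dt,\label{equ}\\
d\tau&=d\beta-u^*\cS(I)u\,dt,\qquad d\beta=u^*dX\,u .\label{eqtau0}
\end{align}

We now pass to collective variables. Let $m=2k/N-1$ and
$D_f=\hat fJ-J\hat f$, and define $j,v\in\mathbb R^\Lambda$ and the real
symmetric matrix $\Gamma$ by
\[
j=\langle J\rangle=m+v,\qquad
a\cdot\Gamma b=a\cdot b-\frac1W\Tr(\hat aJ\hat bJ).
\]
Then $v$ is orthogonal to the constants, $\Gamma$ annihilates them,
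$\Gamma(f)=\|D_f\|_2^2/(2W)$, and $0\le\Gamma\le2$. Define also
\begin{align*}
a\cdot\cL_jb&=\frac12\sum_{x,x'}S_{xx'}(1-j_xj_{x'})(a_x-a_{x'})(b_x-b_{x'}),\\
a\cdot Q_wb&=\frac1W\Tr\big((D_aD_b+D_bD_a)J\hat w\big).
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{Qb}
|a\cdot Q_wb|\le4\|w\|_\infty\sqrt{\Gamma(a)\Gamma(b)} .
\end{equation}
Finally let $\Pi^0=\Pi$ if $k\le N/2$ and $\Pi^0=1-\Pi$ otherwise, and put
$\omega=\max_x\|E_x\Pi^0\|$.

\begin{lemma}\label{lem:exact}
For any initial frame,
\begin{align}
dv&=-(\Delta+\Gamma S)v\,dt+dM^v,\label{eqv}\\
d\Gamma&=\big(2\cL_j-\Delta\Gamma-\Gamma\Delta-\Gamma S\Gamma-Q_{Sv}\big)dt
+dM^\Gamma,\label{eqG}
\end{align}
with martingales that satisfy, for $a,b,f\in\mathbb C^\Lambda$ and
$\xi,\xi'\in\mathbb C^N$,
\begin{gather}
[f\cdot dM^v]\le\frac{C\omega^2}{W^2}\Gamma(f),\qquad
[a\cdot dM^\Gamma b]\le\frac{C\omega^2}{W^2}\Gamma(a)\|b\|_\infty^2,\label{qv}\\
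\big|(\xi^*dX\,\xi')(f\cdot dM^v)\big|
\le\frac{C\omega^2}{W^2}\|f\|_\infty\|\xi\|\|\xi'\|\,dt .\label{cross}
\end{gather}
\end{lemma}

\begin{proof}
Since $\langle J\hat fJ\rangle=(1-\Gamma)f$, taking block traces in~(\ref{eqJ})
gives~(\ref{eqv}), with
\begin{equation}\label{Mv}
f\cdot dM^v=W^{-1}\Tr(D_fJ\,dX),\qquad D_fJ=\hat f-J\hat fJ .
\end{equation}
Each $D_f$ anticommutes with $J$, and
\begin{equation}\label{DD}
D_aD_bJ=\hat aJ\hat b+J\hat aJ\hat bJ-\hat a\hat bJ-J\hat a\hat b .
\end{equation}
Put $K=1-\Gamma$ and apply It\^o's formula to
$a\cdot Kb=W^{-1}\Tr(\hat aJ\hat bJ)$. By~(\ref{DD}), the drift of $J$
contributes
\[
a\cdot Q_{Sj}b+2\sum_xa_xb_xj_x(Sj)_x-2a\cdot Kb .
\]
The second order term is
$dJ\,\hat b\,dJ=\big(\cS(\hat b)-\cS(\hat bJ)J-J\cS(J\hat b)
+J\cS(J\hat bJ)J\big)dt$. It contributes
\[
a\cdot Sb-2(aj)\cdot S(bj)+a\cdot KSKb ,
\]
where $aj$ is the pointwise product. Anticommutation gives $Q_w=0$ for constant
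$w$, so $Q_{Sj}=Q_{Sv}$. Adding the two contributions gives the drift
in~(\ref{eqG}). Again by~(\ref{DD}), the martingale part is
\begin{equation}\label{MG}
a\cdot dM^\Gamma b=\frac1W\Tr\Big(\big((D_aD_b+D_bD_a)J
+2(\hat aD_b-D_b\hat a)\big)dX\Big).
\end{equation}

If $G$ anticommutes with $J$ then $G=\Pi^0G+G\Pi^0$, and hence
\begin{equation}\label{local}
\sum_{x,x'}S_{xx'}\|E_xGE_{x'}\|_2^2\le4\omega^2\|G\|_2^2 .
\end{equation}
With $G=D_fJ$ this proves the first bound in~(\ref{qv}). Next,
$D_b=\pm2(\hat b\Pi^0-\Pi^0\hat b)$, so $\|E_xD_b\|$ and $\|D_bE_x\|$ are at most
$4\omega\|b\|_\infty$. This controls the terms $D_bD_aJ$ and $D_aD_bJ=JD_aD_b$
of~(\ref{MG}) in~(\ref{ito2}). For the last term use
$E_x(\hat aD_b-D_b\hat a)E_{x'}=(b_x-b_{x'})E_xD_aE_{x'}$ and~(\ref{local}). This
proves the second bound. Lastly,
$D_fJ=2(\hat f\Pi^0+\Pi^0\hat f)-4\Pi^0\hat f\Pi^0$, so every block of $D_fJ$ has
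norm at most $8\omega^2\|f\|_\infty$. Then~(\ref{ito1}) and Schur's test
give~(\ref{cross}).
\end{proof}

A single exponent is a difference between the levels $k$ and $k-1$. Marking the
level $k-1$ by a minus sign, we define
\begin{equation}\label{defy}
y=\frac W2(j-j^-)=\frac1n+\eta,\qquad R=\frac W2(\Gamma-\Gamma^-).
\end{equation}
Since $J=I+p$ and $J^-=I-p$,
\begin{equation}\label{formR}
y_x=\|E_xu\|^2,\qquad v^-=v-\frac{2\eta}W,\qquad
a\cdot Rb=-u^*(\hat aI\hat b+\hat bI\hat a)u .
\end{equation}
In particular $\|R\|\le2\|y\|_\infty$. Equation~(\ref{eqtau0}) becomes
\begin{equation}\label{eqtau}
d\tau_k=\bar\lambda_k\,dt+d\beta_k
-\Big(\eta\cdot Sv-\frac1W\,\eta\cdot S\eta\Big)dt .
\end{equation}
The bracket equals $\frac W4(v\cdot Sv-v^-\cdot Sv^-)$. It is absent for
isotropic noise, and our main task is to estimate its time integral.

\section{Fluctuations of the collective variables}\label{sec:fluct}

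In this section $N$ is large and $W\ge\sqrt N(\log N)^{A+1}$, that is,
\begin{equation}\label{small}
n/W\le(\log N)^{-2A-2}.
\end{equation}
Put $T_0=N^6$. An event is \emph{overwhelming} if its complement has probability
smaller than any power of $1/N$. We write $Y\prec Y'$ if
$Y_t\le(\log N)^CY'_t$ for all $t\le T_0$ on an overwhelming event, with $C$
independent of $k$ and $A$. The same sign is used for deterministic quantities.
The constant $A$ is chosen last, so that $n/W$ beats every logarithm that occurs.

We shall use the following inequality of Bacry, Ga\"iffas and
Muzy~\cite[Theorem~2]{bgm}. Let $M_t$ be a Brownian stochastic integral with
values in real $m_1\times m_2$ matrices. Its \emph{variance} is the larger of
$\|\int_0^t dM\,dM^{\sf T}\|$ and $\|\int_0^t dM^{\sf T}dM\|$. For
$\mathsf v,\mathsf x>0$, the probability that the variance is at most $\mathsf v$
while $\|M_t\|\ge\sqrt{2\mathsf v(\mathsf x+\log(m_1+m_2))}$ is at most
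$e^{-\mathsf x}$. We regard complex matrices as real ones and take
$\mathsf x=\log^2N$. Our processes have drift and diffusion coefficients bounded
by powers of $N$, so bounds obtained at fixed times extend to all $t\le T_0$
through a grid of polynomially small mesh.

To the level $k$ we attach a length $\ell$ and two Fourier multipliers:
\[
\epsilon=1-m^2,\qquad \ell=\min(\epsilon^{-1/2},n),\qquad
\mu=\sqrt{\Delta^2+2\epsilon\Delta S},\qquad g=\min(\mu,\ell^{-2}).
\]
The length is of order one in the bulk of the spectrum and grows to $n$ at its
edges. The multipliers $\mu,g$ and those derived from them act on the orthogonal
complement of the constants. From~(\ref{symbol}) and $|q|\ge1/n$ we get
$\mu_q\ge c|q|/\ell$, and so
\begin{equation}\label{mu}
\frac c{n\ell}\le g\le\mu\le C,\qquad \Delta\le\mu,\qquad
\frac1n\sum_{q\ne0}\frac1{\mu_q}\prec\ell .
\end{equation}

\medskip\noindent{\bf The initial frame.}
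Represent the momenta in $[0,2\pi)^d$ and list them lexicographically as
$q_0,\dots,q_{n-1}$. Let $e_0,\dots,e_{W-1}$ be the standard basis of
$\mathbb C^W$. The \emph{plane-wave frame} consists of the vectors
$\chi_{q_a}\otimes e_i$ in increasing order of $a/n+i/W$, ties being broken
arbitrarily. We use it throughout this section. By translation invariance
$v(0)=\eta(0)=0$, and $\Gamma(0)$ is a Fourier multiplier $\gamma(0)$. Moreover
\begin{equation}\label{init}
\omega(0)^2\le C/\ell,\qquad \gamma(0)\le Cg .
\end{equation}
Indeed, let $k\le N/2$ and let $\theta$ be the value of $a/n+i/W$ for $u_k(0)$.
All pairs with $a<\theta n/2$ and $i<\theta W/2$ come earlier, so
$\theta\le2\sqrt{k/N}\le2/\ell$. The range of $\Pi$ therefore involves at most
$\theta W+1$ values of $i$, each with an initial segment $\Omega_i$ of at most
$\theta n+1$ momenta. Now
\[
\omega(0)^2=\frac1n\max_i|\Omega_i|,\qquad
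\gamma_q(0)=\frac2N\sum_i|\Omega_i\,\triangle\,(\Omega_i+q)| .
\]
An initial segment meets each coordinate line in an interval, so each symmetric
difference has at most $Cn|q|$ elements. Hence
$\gamma_q(0)\le\min(4k/N,C|q|/\ell)$, and~(\ref{init}) follows. For $k>N/2$
reverse the order.

\medskip\noindent{\bf The deterministic flow.}
Dropping $v$ and the noise from~(\ref{eqG}) leaves the Riccati equation
$\dot\gamma=2\epsilon\Delta-2\Delta\gamma-S\gamma^2$, which we solve from
$\gamma(0)$. The multiplier $\nu=\Delta+S\gamma$ satisfies
$\dot\nu=\mu^2-\nu^2$ and $\nu(0)\ge0$. It tends monotonically to $\mu$, with
$|\nu-\mu|\le Ce^{-\mu t}$. So $\gamma$ stays between $\gamma(0)$ and
$(\mu-\Delta)/S=2\epsilon\Delta/(\mu+\Delta)$, and
\[
0\le\gamma(t)\le Cg .
\]
Define
\[
U_{st}=\exp\Big(-\int_s^t\nu\Big),\qquad B_t=S\int_t^\infty U_{ts}^2\,ds .
\]
As a function of $t$, $\varphi=1/U_{st}$ solves $\ddot\varphi=\mu^2\varphi$ with
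$\varphi(s)=1$ and $\dot\varphi(s)\ge0$. Therefore
\begin{equation}\label{U}
U_{st}\le2e^{-\mu(t-s)},\qquad \int_0^t\|U_{st}\|\,ds\le Cn\ell,\qquad
\int_0^t\|\mu^{1/2}U_{st}\|\,ds\le C\sqrt{n\ell}.
\end{equation}
Also $0\le B\le2/\mu$ and $\dot B=2\nu B-S$. Put
\[
\Theta=\Gamma-\gamma,\qquad \|\Theta\|_*=\|g^{-1/2}\Theta g^{1/2}\|,\qquad h=Bv .
\]
Since $\Theta$ is symmetric, its norm is its spectral radius, and so
$\|\Theta\|\le\|\Theta\|_*$.

\begin{lemma}\label{lem:boot}
For every $k$,
\[
\omega^2\prec\frac1\ell,\qquad \|v\|_\infty+\|\Theta\|_*\prec\frac1{W\ell},\qquad
\|g^{-1/2}v\|\prec\frac{\sqrt n}W,\qquad \|h\|_\infty\prec\frac{\sqrt{n\ell}}W .
\]
On an overwhelming event, $\Gamma\le Cg$ and
$\|\langle\Pi^0\rangle\|_\infty\le\ell^{-2}$ for $t\le T_0$.
\end{lemma}

\begin{proof}
The case $k=N$ is trivial. Equation~(\ref{eqJ}) is invariant under
$(J,X)\to(-J,-X)$, so we may assume $k\le N/2$. Let $\zeta$ be the first time at
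which $\|v\|_\infty=\ell^{-2}$ or $\|\Theta\|_*=c_0/(n\ell)$, where $c_0$ is a
small constant. Up to $\zeta$ we have $\Gamma\le Cg$ and
$\langle\Pi\rangle_x=k/N+v_x/2\le\ell^{-2}$. We prove the displayed bounds for
$t\le\zeta$, all martingales being stopped at $\zeta$. By~(\ref{small}) and
$\ell\le n$, they imply that $\zeta>T_0$ on an overwhelming event.

\smallskip\emph{Step 1: the bound on $\omega$.}
Fix $t$ and put $t_1=\max(0,t-\ell^2/\log^4N)$. Let $V_{t_1}$ be an $N\times k$
isometry onto the range of $\Pi(t_1)$, and
$V_s=e^{-(s-t_1)}P_sP_{t_1}^{-1}V_{t_1}$. Then $dV=dX\,V-\frac12V\,ds$. For real
$f$ the matrix $Z(f)=V^*\hat fV$ obeys
\[
dZ(f)=-Z(\Delta f)\,ds+V^*(dX\,\hat f+\hat f\,dX)V .
\]
As long as $\frac12\le V^*V\le2$ we have $VV^*\le2\Pi$, hence
$\|\cS(VV^*)\|\le2\ell^{-2}$. The variance of the martingale then grows at a rate
at most $C\ell^{-2}\|f\|_\infty^2$. Taking $f=1$ gives
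$\|V^*V-1\|\le C/\log N$, so the condition on $V^*V$ persists up to time $t$.

Now take $f_s=e^{-(t-s)\Delta}\one_x$, where $\one_x$ is the indicator of $x$.
By~(\ref{symbol}) and $t-s\le n^2$ we have $\|f_s\|_\infty\le C(1+t-s)^{-1/2}$.
So $Z_s(f_s)$ is a martingale with variance at most $C\ell^{-2}\log N$. If
$t_1>0$, its initial value has norm at most $\|f_{t_1}\|_\infty\prec1/\ell$. If
$t_1=0$, it has norm at most $\omega(0)^2$, because $f_0$ is a probability
vector. Thus $\|E_x\Pi(t)\|^2\le2\|Z_t(\one_x)\|\prec1/\ell$.

\smallskip\emph{Step 2: the bounds on $v$ and $h$.}
By~(\ref{eqv}),
\[
v_t=v'_t-\int_0^tU_{st}\,\Theta Sv\,ds,\qquad v'_t=\int_0^tU_{st}\,dM^v .
\]
For deterministic $f$, the bounds (\ref{qv}), (\ref{U}) and Step~1 give
\begin{equation}\label{iso}
|f\cdot v'_t|\prec\frac1{W\sqrt\ell}\,\|(g/\mu)^{1/2}f\| .
\end{equation}
Summing over the Fourier modes and using~(\ref{mu}), we get
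$\|g^{-1/2}v'\|\prec\sqrt n/W$. The integral term contributes at most
$Cc_0\sup_{s\le t}\|g^{-1/2}v_s\|$ to $\|g^{-1/2}v_t\|$, and is absorbed if $c_0$
is small. Hence $\|g^{-1/2}v\|\prec\sqrt n/W$. It follows from~(\ref{U}) that
\[
\Big|\int_0^tf\cdot U_{st}\Theta Sv\,ds\Big|
\le\int_0^t\|g^{1/2}U_{st}f\|\,\|\Theta\|_*\|g^{-1/2}v\|\,ds
\prec\sqrt{n\ell}\;\frac1{n\ell}\,\frac{\sqrt n}W\,\|(g/\mu)^{1/2}f\| .
\]
So~(\ref{iso}) holds for $v$ as well. By~(\ref{mu}), $\|(g/\mu)^{1/2}f\|^2$ is
$\prec1/\ell$ for $f=\one_x$, and $\prec n\ell^2$ for $f=B_t\one_x$. These two
choices give the bounds on $\|v\|_\infty$ and $\|h\|_\infty$.

\smallskip\emph{Step 3: the bound on $\Theta$.}
Write $U=U_{st}$ and $F=2(\cL_j-\epsilon\Delta)-Q_{Sv}$. By~(\ref{eqG}),
\[
\Theta_t=\int_0^tU\big((F-\Theta S\Theta)\,ds+dM^\Gamma\big)U .
\]
The norm $\|\cdot\|_*$ is submultiplicative. The quadratic term therefore
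contributes at most $Cc_0\sup_{s\le t}\|\Theta_s\|_*$, and is absorbed.

By~(\ref{Qb}) and $|j_xj_{x'}-m^2|\le2\|v\|_\infty$, we have
$\|\mu^{-1/2}F\mu^{-1/2}\|\le C\|v\|_\infty$. With $\rho=1+t-s$,
\[
\|g^{-1/2}\mu^{1/2}U\|^2\le C\Big(1+\frac{\ell^2}\rho\Big),\qquad
\|g^{1/2}\mu^{1/2}U\|^2\le C\min\Big(\frac1{\rho^2},\frac1{\ell^2\rho}\Big).
\]
Thus $\|UFU\|_*\le C\|v\|_\infty/\rho$, whose integral is $\prec1/(W\ell)$.

It remains to bound the martingale with differential
$dM=g^{-1/2}U\,dM^\Gamma Ug^{1/2}$. Apply~(\ref{qv}) with $b=\chi_{q'}$. For all
real $f$ this gives
\[
\frac{\|dM^{\sf T}f\|^2}{ds}\prec\frac{\|Uf\|^2}{nW^2\ell}
\sum_{q'\ne0}g_{q'}U_{q'}^2,\qquad
\frac{\|dM\,f\|^2}{ds}\prec\frac{\|gUf\|^2}{nW^2\ell}
\sum_{q'\ne0}\frac{U_{q'}^2}{g_{q'}} .
\]
Integrate in $s$ and use
\[
\frac{g_{q'}}{\mu_{q'}}\le\frac1{\ell^2\mu_{q'}},\qquad
\frac{g_q^2}{g_{q'}(\mu_q+\mu_{q'})}\le\frac1{\ell^2\mu_{q'}} .
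\]
The second inequality is checked separately for $g_{q'}=\mu_{q'}$ and
$g_{q'}=\ell^{-2}$. By~(\ref{mu}) the variance of $M$ is $\prec(W\ell)^{-2}$, so
$\|M_t\|\prec1/(W\ell)$.
\end{proof}

We turn to a single vector of the frame. Subtracting the equations of
Lemma~\ref{lem:exact} at the levels $k$ and $k-1$, and using
$\dot B=2\nu B-S$, we obtain
\begin{align}
d\eta&=(-\nu\eta-RSv+F_1)\,dt+dM^y,\label{eqeta}\\
dR&=(-\nu R-R\nu+\cE)\,dt+dM^R,\label{eqR}\\
dh&=(\nu h-Sv+F_2)\,dt+B\,dM^v,\label{eqh}
\end{align}
where
\begin{gather*}
F_1=-\Theta S\eta+\tfrac2WRS\eta,\qquad F_2=-B\Theta Sv,\\
\cE=W(\cL_j-\cL_{j^-})-Q_{S\eta}
-\big(\Theta SR+RS\Theta-\tfrac2WRSR\big)-\tfrac W2\big(Q_{Sv^-}-Q^-_{Sv^-}\big).
\end{gather*}
We list some bounds that hold, simultaneously for all vectors $a,b,f$, as long as
$\|y\|_\infty\le2/n$. In that case $\|R\|\le4/n$, and Lemma~\ref{lem:boot} gives
\begin{gather}
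\|F_1\|\prec\frac{\|\eta\|}{W\ell},\qquad
\|F_2\|\le\|Bg^{1/2}\|\|\Theta\|_*\|g^{-1/2}v\|\prec\frac n{W^2\sqrt\ell},\qquad
\|\mu^{1/2}h\|\prec\frac{\sqrt n}W,\label{b1}\\
|a\cdot\cE b|\prec\frac1n\|\mu^{1/2}a\|\|\mu^{1/2}b\|
+\frac1{W\ell}\|a\|_\infty\|b\|_\infty .\label{b2}
\end{gather}
To check~(\ref{b2}), note that the first two terms of $\cE$ obey the first bound,
by~(\ref{defy}), (\ref{Qb}) and $\Delta,\Gamma\le C\mu$. The third has operator
norm $\prec1/(nW\ell)$, so it obeys the second bound. For the fourth,
$W\,a\cdot Q_wb$ is a sum of traces of products of $\hat a,\hat b,\hat w$ and at
most three factors $J$. Since $J-J^-=2p$ has trace norm $2$, this term is at most
$C\|v^-\|_\infty\|a\|_\infty\|b\|_\infty$, and
$\|v^-\|_\infty\le\|v\|_\infty+2/N$.

The martingales satisfy
\begin{equation}\label{b3}
[f\cdot dM^y]\le\frac{C\|f\|^2}{n^2W},\qquad
[a\cdot dM^Rb]\prec\frac{\|a\|_\infty^2\|b\|_\infty^2}{W\ell},\qquad
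[f\cdot B\,dM^v]\prec\frac{n\|f\|^2}{W^2}.
\end{equation}
The third bound follows from~(\ref{qv}). For the others use
$[\xi^*dX\,\xi']\le W^{-1}\max_x\|E_x\xi\|^2\|\xi'\|^2$, which also holds with
$\xi,\xi'$ exchanged. The first then follows from
$f\cdot dM^y=-u^*dX\,I\hat fu-u^*\hat fI\,dX\,u$. By~(\ref{formR}),
$a\cdot dM^Rb$ is a sum of boundedly many terms $\xi^*dX\,\xi'$. Here $\xi,\xi'$
arise from $u$ by applying $J$, $p$ and, once each in total, $\hat a$ and
$\hat b$ or their adjoints. The second bound now follows from
$\|E_xu\|^2\le2/\ell$ and $\|E_xJ\xi\|\le\|E_x\xi\|+2\omega\|\xi\|$.

Finally, the second order terms satisfy
\begin{equation}\label{b4}
|d\eta\cdot dh|\prec\frac{dt}{W^2},\qquad
|a\cdot dR\,dh|\prec\frac{\|a\|_\infty\,dt}{W^2},\qquad
|dh\cdot R\,dh|\prec\frac{dt}{W^2}.
\end{equation}
Indeed, $d\eta\cdot dh=\sum_{q\ne0}B_q(\bar\chi_q\cdot dM^y)(\chi_q\cdot dM^v)$.
By~(\ref{cross}) this is at most
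$C\omega^2W^{-2}n^{-1}\sum_{q\ne0}\mu_q^{-1}\,dt$, which is $\prec W^{-2}dt$. The
second bound is proved in the same way. By~(\ref{qv}), the third expression is at
most $C\|R\|\omega^2W^{-2}\sum_{q\ne0}g_q\mu_q^{-2}\,dt$.

\begin{lemma}\label{lem:y}
On an overwhelming event, $\|y\|_\infty\le2/n$ for $t\le T_0$. Moreover
$\|\eta\|+\|Rh\|\prec\sqrt{\ell/N}$.
\end{lemma}

\begin{proof}
Stop when $\|y\|_\infty$ reaches $2/n$. Until then $\|\eta\|\le n^{-1/2}$, so
$\|F_1-RSv\|\prec1/(W\ell\sqrt n)$. Apply Duhamel's formula to~(\ref{eqeta}) and
test it with $\one_x$. Using $\|\mu^{-1/2}\one_x\|^2\prec\ell$, (\ref{U})
and~(\ref{b3}), we find
\[
|\eta_x|\prec\frac{\sqrt\ell}{n\sqrt W}
+\frac{\sqrt{n\ell}\,\sqrt\ell}{W\ell\sqrt n}
=\frac1n\Big(\sqrt{\frac\ell W}+\frac nW\Big).
\]
By~(\ref{small}) this proves the first claim.

This direct treatment of $RSv$ is too crude for the second claim. We remove that
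term by passing to $\tilde\eta=\eta-Rh$. Note that
$\|Rh\|\prec\sqrt\ell/W\le\sqrt{\ell/N}$. By~(\ref{eqeta})--(\ref{eqh}),
\[
d\tilde\eta=(-\nu\tilde\eta+F_1)\,dt
-\big((\cE h+RF_2)\,dt+dR\,dh\big)+\big(dM^y-dM^Rh-RB\,dM^v\big).
\]
By~(\ref{b1}), (\ref{b2}) and~(\ref{b4}), the $q$-th Fourier coefficient of the
second bracket is, per unit time,
\[
\prec\frac{\mu_q^{1/2}}{W\sqrt n}+\frac1{W^2\sqrt\ell}
\le\frac{C\mu_q^{1/2}}{n\sqrt W}.
\]
By~(\ref{b3}), that of the third has quadratic variation rate
$\prec\frac1{n^2W}+\frac1{W^3}+\frac1{nW^2}\le\frac3{n^2W}$. In Duhamel's formula
both contribute $\prec(n^2W\mu_q)^{-1/2}$ to the mode $q$. The squares of these
bounds sum to $\prec\ell/N$. Hence
\[
\|\tilde\eta_t\|\prec\sqrt{\ell/N}+\frac nW\sup_{s\le t}\|\eta_s\| ,
\]
the last term coming from $F_1$. It is absorbed by~(\ref{small}).
\end{proof}

\section{The Lyapunov Spectrum}\label{sec:spec}

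As in~\cite{gk}, the finite-time exponents of a frame measure the growth of
volumes:
\[
\lambda_1(T)+\dots+\lambda_k(T)
=\frac1T\log\|P_Tu_1(0)\wedge\dots\wedge P_Tu_k(0)\| .
\]
Thus $\lambda_k(T)=\tau_k(T)/T$. The Lyapunov exponents proper do not refer to a
frame. They are defined by
$\lambda_1+\dots+\lambda_k=\lim_{T\to\infty}T^{-1}\log\|\wedge^kP_T\|$, the limit
existing almost surely and in mean~\cite{fk}.

\begin{theorem}
For the noise of Section~\ref{sec:model} there are constants $c,A,N_0>0$,
depending only on $d$ and $\sigma$, with the following properties.

\smallskip\noindent{\rm(a)} For all $L\ge2$ and $W\ge1$,
\[
\max_k|\lambda_k-\bar\lambda_k|\ge c\,W^{-2}.
\]

\noindent{\rm(b)} If $N\ge N_0$ and $W\ge\sqrt N(\log N)^{A+1}$, then
\[
\max_k|\lambda_k-\bar\lambda_k|\le(\log N)^A\,W^{-2}.
\]

\noindent{\rm(c)} Under the conditions of {\rm(b)}, start from the plane-wave
frame and choose any set of $r$ indices $k$. On an extension of the probability
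space there are independent standard Brownian motions $\mathsf b_k$ such that, for
each chosen $k$,
\[
\E\Big|\lambda_k(T)-\bar\lambda_k-\frac{\mathsf b_k(T)}{T\sqrt N}\Big|
\le(\log N)^A\Big(\frac1{W^2}+\frac{\sqrt r}{W\sqrt T}\Big).
\]
This holds for all $T\ge N$, and for all $T>0$ if $r=1$.
\end{theorem}

For fixed $r$, the first error in (c) is negligible against the spacing $2/N$,
and the second against the Gaussian width $(NT)^{-1/2}$. The Theorem also holds
for the traceless part of $X$. Indeed, removing the trace subtracts from each
$\tau_k(T)$ a centred Gaussian variable of variance at most $T/(NW)$.

The passage to infinite time rests on the following lemma, proved in the
Appendix.

\begin{lemma}\label{lem:frame}
For all $L\ge2$, $W\ge1$, $k$ and $T\ge0$, and for every initial frame,
\[
\E\big|\log\|\wedge^kP_T\|-\tau_1(T)-\dots-\tau_k(T)\big|\le CN^3 .
\]
\end{lemma}

In particular $\lambda_k=\lim_{T\to\infty}\E\lambda_k(T)$ for every frame, and a
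change of frame changes $\tau_k(T)$ by at most $CN^3$ in $L^1$.

\begin{proof}[Proof of {\rm(a)}]
Take $k=\lfloor N/2\rfloor$, so that $1-m^2\ge8/9$. Let a bar denote the mean in
a limit point of the time-averaged laws of $J$. Since $J$ lives on a compact
manifold, the drift of any polynomial in $J$ has mean zero.
Summing~(\ref{eqtau}) gives
\begin{equation}\label{sum}
\sum_{i\le k}(\bar\lambda_i-\lambda_i)=\frac W4\,\overline{v\cdot Sv}
\ge cW\,\overline{\|v\|^2}.
\end{equation}
Take $f=\one_x$ in~(\ref{Mv}) and keep only the block $(x,x)$ in~(\ref{ito2}).
That block of $D_fJ$ has trace $W\Gamma_{xx}$, so
$[dM^v_x]\ge\Gamma_{xx}^2/(2W^2)$. The drift of $\|v\|^2$ then yields
\[
6\,\overline{\|v\|^2}\ge2\,\overline{v\cdot(\Delta+\Gamma S)v}
=\sum_x\overline{[dM^v_x]}\ge\frac{(\overline{\Tr\Gamma})^2}{2nW^2}.
\]
The drift of $\Tr\Gamma$, together with~(\ref{Qb}), yields
$\overline{\Tr\cL_j}\le C\,\overline{\Tr\Gamma}$. On the other hand,
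\[
\Tr\cL_j=\sum_{x\ne x'}S_{xx'}(1-j_xj_{x'})\ge(1-S_{00})(n-\|j\|^2)
\ge c\big(n(1-m^2)-\|v\|^2\big).
\]
So either $\overline{\|v\|^2}\ge n/3$ or $\overline{\Tr\Gamma}\ge cn$. In both
cases $\overline{\|v\|^2}\ge cn/W^2$. The sum~(\ref{sum}) is thus at least
$cN/W^2$, and it has at most $N$ terms.
\end{proof}

For (b) and (c) we return to the setting of Section~\ref{sec:fluct}. When taking
expectations we stop at the first time at which one of the bounds proved there
fails. The quantities to be estimated are bounded by $T$ times a power of $N$, so
the event that this happens before $T_0$ contributes negligibly.

Lemmas~\ref{lem:boot} and~\ref{lem:y} give $W^{-1}\eta\cdot S\eta\prec W^{-2}$,
but only
\begin{equation}\label{crude}
|\eta\cdot Sv|\prec W^{-3/2}\ell^{-1/2}.
\end{equation}
We gain the missing factor by writing $\eta\cdot Sv$ as a total derivative up to
smaller terms. This is the corrector method of averaging theory~\cite{psv}.

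\begin{lemma}\label{lem:corr}
For $0<T\le T_0$,
$\ \E|\tau_k(T)-\bar\lambda_kT-\beta_k(T)|\prec T/W^2+\sqrt T/W$.
\end{lemma}

\begin{proof}
By~(\ref{eqtau}) it suffices to bound $\int_0^T\eta\cdot Sv\,dt$. For
$T\le n\ell$ the bound~(\ref{crude}) is enough. For $T\ge n\ell$ put
\[
\Psi=\eta\cdot h-\tfrac12\,h\cdot Rh .
\]
Then $\Psi_0=0$ and $|\Psi|\prec\sqrt{n\ell}/W\le\sqrt T/W$. In the differential
of $\Psi$ the leading terms of~(\ref{eqeta})--(\ref{eqh}) combine to
\[
(-\nu\eta-RSv)\cdot h+(\eta-Rh)\cdot(\nu h-Sv)+\nu h\cdot Rh=-\eta\cdot Sv .
\]
Hence
\begin{align*}
d\Psi+\eta\cdot Sv\,dt
={}&\big(F_1\cdot h+\tilde\eta\cdot F_2-\tfrac12h\cdot\cE h\big)dt\\
&+d\eta\cdot dh-h\cdot dR\,dh-\tfrac12\,dh\cdot R\,dh\\
&+h\cdot dM^y+\tilde\eta\cdot B\,dM^v-\tfrac12\,h\cdot dM^Rh .
\end{align*}
We use $\|h\|_\infty\prec\sqrt{n\ell}/W$, $\|h\|\prec n\sqrt\ell/W$,
Lemma~\ref{lem:y} and $\ell\le n\le W$. By~(\ref{b1}) and~(\ref{b2}), the bracket
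on the first line is
\[
\prec\frac{\sqrt n}{W^{5/2}}+\frac1{W^2}+\frac n{W^3}\le\frac3{W^2}.
\]
The second line is $\prec W^{-2}dt$ by~(\ref{b4}). By~(\ref{b3}), the third line
has quadratic variation rate $\prec\ell W^{-3}+n^2\ell W^{-5}\le2W^{-2}$.
Integration and It\^o's isometry finish the proof.
\end{proof}

The joint law depends on the overlaps $z_x=u_k^*E_xu_l$ of two different vectors
of the frame.

\begin{lemma}\label{lem:z}
For $k<l$ and $N\le T\le T_0$, $\ \E\int_0^T\|z\|^2dt\prec T/W$.
\end{lemma}

\begin{proof}
Let $i\in[k,l]$ be an integer nearest to $N/2$. In this proof
$\ell,\mu,\nu,\Gamma,\Theta$ refer to the level $i$. This $\ell$ does not exceed
the lengths of the levels $k$ and $l$. Define
$a\cdot\tilde\Gamma b=a\cdot b-W^{-1}\Tr(\hat aJ_l\hat bJ_k)$. Then
\[
\tilde\Gamma(a)=\frac2W\Big(\|\Pi_l\hat a(1-\Pi_k)\|_2^2
+\|(1-\Pi_l)\hat a\Pi_k\|_2^2\Big).
\]
Since $\hat a$ is normal, $\Gamma(a)=\frac4W\|\Pi_i\hat a(1-\Pi_i)\|_2^2$. It
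follows that
\[
\tfrac12\Gamma\le\tilde\Gamma\le C\ell^{-2}.
\]
For the upper bound, use $\|\langle\Pi^0_i\rangle\|_\infty\le\ell^{-2}$ if
$l\le N/2$ or $k\ge N/2$. Otherwise $\ell\le2$, and $\tilde\Gamma\le2$ suffices.

By~(\ref{equ}),
\begin{gather*}
dz=\big(-(\Delta+\tilde\Gamma S)z+F_3\big)dt+dM^z,\\
\|F_3\|\prec\frac1{W\ell\sqrt n},\qquad
[f\cdot dM^z]\le\frac{C\|f\|^2}{n^2W}.
\end{gather*}
Indeed, the second order term of $d(f\cdot z)$ is
$W^{-1}\Tr(\hat fI_l\widehat{Sz}\,I_k)\,dt$. Replacing each $I$ by $J$ costs at
most $C\|f\|/(N\sqrt n)$ per unit time, because $\|z\|_\infty\le2/n$. The rest of
$F_3$ comes from the vectors $I\cS(I)u+\frac12p\,\cS(p)u$ at the two levels. They
have norm $\prec1/(W\ell)$ since $Iu=0$, and they are paired with vectors of norm
at most $\sqrt{2/n}\,\|f\|$. The martingale is bounded as in~(\ref{b3}).

Up to $t_0=n\ell\log^2N$ we use $\|z\|^2\le2/n$. This contributes
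$\prec\ell\le T/W$. After $t_0$, $\nu$ is close to $\mu$, and on the orthogonal
complement of the constants
\[
\Delta+\tilde\Gamma\ge\tfrac12(\nu-\|\Theta\|)\ge c/(n\ell).
\]
The vector $z$ lies in that complement, since $u_k\perp u_l$. Write $z=z'+z''$,
where $z'(t_0)=0$ and $dz'+\Delta z'\,dt$ is the part of $dM^z$ with momenta
$|q|\ge1/\ell$. By~(\ref{symbol}),
\[
\E\|z'\|^2\le\frac C{n^2W}\sum_{|q|\ge1/\ell}\frac1{\Delta_q}\prec\frac\ell N .
\]
The remaining nonzero momenta number $\prec n/\ell$, so the noise driving $z''$
has total quadratic variation rate $\kappa\prec1/(N\ell)$. The drift of $z''$ is
$-(\Delta+\tilde\Gamma S)z''-\tilde\Gamma Sz'+F_3$. By the Cauchy--Schwarz
inequality for the form $\tilde\Gamma$, the drift of $\bar z''\cdot Sz''$ is at
most
\begin{multline*}
-(\Delta+\tilde\Gamma)(Sz'')+\tilde\Gamma(Sz')+2\|z''\|\|F_3\|+\kappa\\
\le-\frac c{n\ell}\|z''\|^2+\frac C{\ell^2}\|z'\|^2+Cn\ell\|F_3\|^2+\kappa .
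\end{multline*}
The last three terms have expectation $\prec1/(N\ell)$. Integrating,
\[
\E\int_{t_0}^T\|z''\|^2dt\prec n\ell\Big(\frac1n+\frac T{N\ell}\Big)
\le\frac{2T}W .
\]
Since $\ell/N\le1/W$, the lemma follows.
\end{proof}

\begin{proof}[Proof of {\rm(b)} and {\rm(c)}]
First let $T\le T_0$. On the chosen indices put
$\Sigma_{kl}=N\,d\beta_k\,d\beta_l/dt$. By~(\ref{ito1}),
\[
\Sigma_{kk}=1+n\,\eta\cdot S\eta,\qquad
\Sigma_{kl}=n\,\bar z\cdot Sz\quad(k\ne l).
\]
Lemma~\ref{lem:y} gives $\Sigma_{kk}-1\prec n/W$ and $0\le\Sigma_{kl}\le2$. With
Lemma~\ref{lem:z}, which is not needed if $r=1$, we get
$\E\int_0^T(\Sigma_{kl}-\delta_{kl})^2dt\prec nT/W$. By the representation
theorem for continuous martingales,
$\beta=N^{-1/2}\int\Sigma^{1/2}d\mathsf b$ for a standard $r$-dimensional Brownian
motion $\mathsf b$. Since $(\Sigma^{1/2}-1)^2\le(\Sigma-1)^2$,
\[
\E\big|\beta_k(T)-N^{-1/2}\mathsf b_k(T)\big|^2
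\le\frac1N\sum_l\E\int_0^T(\Sigma_{kl}-\delta_{kl})^2dt\prec\frac{rT}{W^2}.
\]
Together with Lemma~\ref{lem:corr} this proves (c) for $T\le T_0$.

If $T>T_0$, cut $[0,T]$ into intervals of equal length $T'\in[T_0/2,T_0]$. On
each interval, the increment of $\tau_k$ is the variable $\tau_k(T')$ for a fresh
copy of the noise, started from the current frame. By Lemma~\ref{lem:frame} we may
replace this frame by the plane-wave frame at a cost $CN^3$ in $L^1$.
Lemma~\ref{lem:corr} and $\E|\beta_k(T')|\le\sqrt{T'}$ then give
\[
\E|\lambda_k(T)-\bar\lambda_k|\prec\frac1{W^2}+\frac1{\sqrt{T'}}+\frac{N^3}{T'}
\le\frac C{W^2}.
\]
The Gaussian term in (c) has mean modulus at most $T^{-1/2}\le W^{-2}$, so (c)
holds in this range too. Letting $T\to\infty$ gives (b).
\end{proof}

\section{Conclusions}

For the Gaussian block band noise considered here, the equally spaced spectrum
and the Gaussian statistics of the isotropic model persist when each component is
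coupled to only about $\sqrt N$ others. In particular, in the range of part (b)
every gap, from the edge of the spectrum to its centre, equals
\[
\lambda_k-\lambda_{k+1}=\frac2N\Big(1+O\big(N(\log N)^A/W^2\big)\Big).
\]
For $W=O(\sqrt N)$, on the other hand, some exponent is displaced by at least a
fixed fraction of the spacing.

Some remarks on the scope of the result are in order. Part (a) concerns the
positions of the exponents. It does not exclude that the gaps in the bulk stay
close to $2/N$ for much narrower bands. Part (c) concerns the volume exponents
of~\cite{gk} for one initial frame. At finite time these differ from the rates of
growth of the singular values, whose local statistics are the subject
of~\cite{abk,ahn}. Finally, the proof uses that the noise is complex and that its
variances are constant on blocks. Real noise and general band profiles are not
covered.

\section*{Appendix}

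We prove Lemma~\ref{lem:frame}. We first show that after a time of order one no
Pl\"ucker coordinate is very small. We then average over phases, in the manner of
Herman's subharmonicity argument~\cite{herman}.

Let $\psi(t)=P_tu_1(0)\wedge\dots\wedge P_tu_k(0)$, with coordinates
$\psi_\alpha$ indexed by the $k$-subsets $\alpha$ of $\{1,\dots,N\}$.
By~(\ref{eqtau0}) and~(\ref{ito2}), the drift and the quadratic variation rate of
$\log\|\psi\|=\tau_1+\dots+\tau_k$ are at most $N$ in modulus. Hence
$\E\|\psi(t)\|^{\pm2}\le e^{4N}$ for $t\le1$. Since
$\|\psi(T)\|\le\|\wedge^kP_T\|$, only a lower bound on $\E\log\|\psi(T)\|$ is
needed.

The coordinates obey
\[
d\psi_\alpha=\psi_\alpha\circ\Big(\sum_{a\in\alpha}dX_{aa}
+\frac12\sum_{a\in\alpha,\,b\notin\alpha}s_{ab}\,dt\Big)
+\sum_{a\in\alpha,\,b\notin\alpha}\pm\,\psi_{\alpha-a+b}\,dX_{ab},
\]
where the first term is in Stratonovich form and the second in It\^o form. Apply
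It\^o's formula to $\log(\delta^2+|\psi_\alpha|^2)$, with $0<\delta\le1$. This
function is increasing and convex in $\log|\psi_\alpha|$, so the first term
produces a nonnegative drift. The second term has square zero and is orthogonal
to the first. It produces the drift
\[
\frac{\delta^2}{(\delta^2+|\psi_\alpha|^2)^2}
\sum_{a\in\alpha,\,b\notin\alpha}s_{ab}\,|\psi_{\alpha-a+b}|^2 .
\]
The expected integral of this drift over $[0,1]$ is therefore at most
$CN+2\log(1/\delta)$.

Call $\alpha$ and $\alpha'=\alpha-a+b$ adjacent if $s_{ab}>0$, in which case
$s_{ab}\ge c/W$. Let $t$ be uniform in $[0,1]$ and independent of the noise. For
adjacent subsets and $0<\theta<1$, Markov's inequality gives
\begin{equation}\label{ball}
\mathbb P\big(|\psi_\alpha(t)|\le\delta,\ |\psi_{\alpha'}(t)|>\delta/\theta\big)
\le CW\theta^2\big(N+\log(1/\delta)\big).
\end{equation}
The graph on $\{1,\dots,N\}$ with edges $s_{ab}>0$ is connected. Any
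transposition is a product of at most $2N$ transpositions along edges, so any two
$k$-subsets are joined by at most $N^2$ adjacent steps. Suppose that
$\max_\alpha|\psi_\alpha|>\theta$ and
$\min_\alpha|\psi_\alpha|\le\theta^{N^2+1}$. Following a path from the largest
coordinate to the smallest, we find an adjacent pair for which the event
in~(\ref{ball}) occurs with $\delta=\theta^{i+1}$, for some $i\le N^2$. Also,
$\max_\alpha|\psi_\alpha|\le\theta$ implies $\|\psi\|\le2^N\theta$. A union bound
now gives
\[
\mathbb P\Big(\min_\alpha|\psi_\alpha(t)|\le\theta^{N^2+1}\Big)\le e^{CN}\theta,
\qquad\hbox{whence}\qquad \E\log\min_\alpha|\psi_\alpha(t)|\ge-CN^3 .
\]

Write $\psi(t+T)=G\psi(t)$, where $G$ is a copy of $\wedge^kP_T$ independent of
$\psi(t)$. The law of the noise is invariant under conjugation by diagonal unitary
matrices. We may therefore multiply each $\psi_\alpha(t)$ by
$\prod_{a\in\alpha}e^{i\phi_a}$, with independent uniform phases $\phi_a$, without
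changing the law of $\|G\psi(t)\|$. Each coordinate of $G\psi(t)$ becomes a
polynomial of degree at most one in every $e^{i\phi_a}$, with coefficients
$G_{\alpha'\alpha}\psi_\alpha(t)$. By Jensen's formula, applied to one variable at
a time, the mean of the logarithm of its modulus is at least the logarithm of the
modulus of any coefficient. The largest entry of $G$ has modulus at least
$2^{-N}\|G\|$. Thus
\[
\E\log\|\psi(t+T)\|\ge\E\log\|\wedge^kP_T\|-CN^3 .
\]
The left side differs from $\E\log\|\psi(T)\|$ by at most $N$, which proves the
lemma. \qed

\end{document}
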